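\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}(a,b,\kappa)}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}

\title{Coordination Games on Two-Layer Networks: Exact Consensus Threshold and Worst-Case Convergence under Degree Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper quantifies how far a mismatch between the weighted degrees of two undirected layers can delay or prevent consensus in the multiplex coordination games of Shiu and Naghizadeh. Suppose that the layers have second largest eigenvalue modulus (SLEM) at most $a<1$ and $b<1$, and that the ratio of an agent's two degrees varies across agents by a factor of at most $\kappa$. In the switching model, $k$ steps on the first layer alternate with one step on the second. For odd $k$, we prove that all such networks reach consensus if and only if $b\sqrt\kappa<T_k(1/a)$, where $T_k$ is the Chebyshev polynomial; for even $k$ they always do. We then determine the worst-case SLEM of one round, over all network sizes and weights, up to an absolute constant factor for every $a$, $b$, $\kappa$ and $k$. The answer is a Chernoff bound for a biased random walk, and it can be exponentially smaller in $k$ than the known bound $\kappa ba^k$. For the merged model, we remove the assumption of equal degrees and give an upper bound on the SLEM that is attained.
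\end{abstract}

\section{Introduction}

People exchange opinions on several platforms, and a person who is central on one of them may be peripheral on another. Shiu and Naghizadeh \cite{SN} model this situation by placing the coordination game behind DeGroot averaging \cite{DeGroot,GS} on two undirected layers, with transition matrices $A$ and $B$. In their \emph{merged} model, the edge weights of the layers are averaged. In their \emph{switching} model, agents take $k$ steps on the first layer and then one step on the second, so that a round is described by $BA^k$.

Their central finding is that the speed of convergence depends on the alignment of the weighted degrees $d^{(1)}_i$ and $d^{(2)}_i$. Write $\rho_2$ for the second largest eigenvalue modulus (SLEM), and suppose that, for some $a,b\in(0,1)$ and $\kappa\ge1$,
\begin{equation}\label{eq:class}
\rho_2(A)\le a,\qquad \rho_2(B)\le b,\qquad
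\max_i\frac{d_i^{(1)}}{d_i^{(2)}}\cdot\max_i\frac{d_i^{(2)}}{d_i^{(1)}}\le\kappa .
\end{equation}
For the switching model, \cite[Prop.~IV.3]{SN} gives the contraction factor
\begin{equation}\label{eq:old}
\rho_2(BA^k)\le\kappa\,b\,a^k .
\end{equation}
For the merged model, \cite[Prop.~III.3]{SN} bounds the SLEM by $\max\{a,b\}$ when the degrees are equal. Examples in \cite{SN} show that unequal degrees can break this bound, and that switching can destroy consensus. These results leave open how much harm a given mismatch can do, which is the question we address.

\paragraph{The Main Takeaways}
Put $\beta=b\sqrt\kappa$ and $\theta=\arcosh(1/a)$. Worst cases are taken over weighted undirected networks of any size.

First, for odd $k$, the conditions \eqref{eq:class} guarantee consensus under switching exactly when $\beta<\cosh k\theta$. For even $k$ they always guarantee it (Theorem~\ref{thm:consensus}).

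Second, the supremum of $\rho_2(BA^k)$ under \eqref{eq:class} equals
\begin{equation}\label{eq:Psi}
\Psi_k=\min_{0\le\eps\le1}\ \beta^{1-\eps}\,(a\cosh\eps\theta)^k
\end{equation}
up to an absolute constant factor (Theorem~\ref{thm:rate}). No bound in the parameters of \eqref{eq:old} can therefore improve on ours by more than a constant.

These two results separate the existence of consensus from its speed. Fix $\beta>1$ and let $a\to1$. Consensus is guaranteed once $k$ exceeds a threshold of order $(1-a)^{-1/2}$. For odd $k$, however, it can be arbitrarily slow until $k$ is of order $(1-a)^{-1}$.

Third, merging has no such thresholds. We find its worst-case SLEM exactly, in terms of $a$, $b$, and the range and mean of the agents' shares of attention to the first layer (Proposition~\ref{prop:merged}).

\paragraph{Related Work}
Three lines of work are closest to ours. The first concerns products of reversible matrices. The bound \eqref{eq:old} is derived from a result of Hallak and Dalal \cite[Prop.~8]{HD}. Comparing weighted $\ell^2$ norms, a standard device for time-inhomogeneous chains \cite{SZ}, already replaces $\kappa$ by $\sqrt\kappa$. This elementary step is the choice $\eps=0$ in \eqref{eq:Psi}, and it can still lose a factor exponential in $k$. That changing degrees can cause exponentially slow convergence is known from \cite{OT,AKL}, and our slow examples are in the same spirit.

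The second concerns mixtures of reversible chains. Decomposition bounds \cite{MR,QJW}, \cite[Cor.~14]{Qin} control the spectral gap of a mixture by the smallest gap of a component, multiplied by a measure of overlap. For $a=b$, our bound on the second eigenvalue of the merged matrix can be deduced from them. Proposition~\ref{prop:merged} adds the exact worst case for unequal $a$ and $b$.

The third supplies our tools. Chebyshev polynomials are a classical way of relating eigenvalues to distances and neighborhood growth \cite{Carne,Kahale}. Our examples without consensus are built from the extrapolation design of Hoel and Levine \cite{HL}. Decay in $\ell^p$ under a spectral gap is studied in \cite{CGR,Rudolf}. We need a finite-time estimate whose constant is independent of $a$, $p$ and $k$. Its proof borrows the symmetrization that Gou\"ezel, Math\'eus and Maucourant \cite{GMM}, following Ledrappier, use for the entropy of random walks on groups. Their sharp constant $2\theta\tanh\theta$ reappears in Corollary~\ref{cor:dwell}. We also use the alternating Fourier series behind Bernstein's inequality \cite{Boas}, and the standard passage from numerical ranges to exponentials and powers \cite{BD}.

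\section{Preliminaries: Layers and Degree Mismatch}

\emph{a) The model:} There are $N\ge2$ agents. Layer $l\in\{1,2\}$ is a symmetric nonnegative matrix $W_l=[w^{(l)}_{ij}]$ with zero diagonal and positive row sums $d^{(l)}_i$. On this layer, agent $i$ pays the cost $\frac12\sum_jw^{(l)}_{ij}(x_i-x_j)^2$. Simultaneous best responses multiply the opinion vector by $A=[w^{(1)}_{ij}/d^{(1)}_i]$ or by $B=[w^{(2)}_{ij}/d^{(2)}_i]$. These matrices are reversible with respect to the probability vectors $\mu\propto d^{(1)}$ and $\nu\propto d^{(2)}$.

\emph{b) Consensus:} A dynamics \emph{reaches consensus} if, from every initial vector, all opinions tend to a common value. For a stochastic matrix $M$, let $\rho_2(M)$ be its spectral radius modulo constant vectors. Iterating $M$ reaches consensus exactly when $\rho_2(M)<1$. We write $\cN$ for the class of two-layer networks that satisfy \eqref{eq:class}. In this class both $A$ and $B$ are primitive.

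\emph{c) Analyzing convergence:} Unless another measure is indicated, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mu$. Let $\mu(f)=\sum_i\mu_if_i$ and $\Pi f=\mu(f)\one$. By the spectral theorem,
\begin{equation}\label{eq:quad}
-a\|f\|_2^2\le\langle f,Af\rangle\le a\|f\|_2^2+(1-a)\mu(f)^2 .
\end{equation}
For $2\le p<\infty$ we always write $\eps=1-2/p$. The operator $A-\Pi$ has norm at most $a$ on $\ell^2$ and at most $2$ on $\ell^\infty$. The Riesz--Thorin theorem therefore gives
\begin{equation}\label{eq:RT}
\|A-\Pi\|_p\le2^\eps a^{1-\eps}=a(e^\theta+e^{-\theta})^\eps\le2a\cosh\eps\theta .
\end{equation}
We measure disagreement by $[f]_p=\min_{c\in\mathbb R}\|f-c\one\|_p$, which is a norm modulo constants.

\begin{lemma}\label{lem:change}
In $\cN$, we have $[Bf]_p\le2^\eps\beta^{1-\eps}[f]_p$ for all $f$ and all $2\le p<\infty$.
\end{lemma}
\begin{proof}
If disagreement is measured with $\nu$, the first inequality in \eqref{eq:RT}, applied to $B$, gives the factor $2^\eps b^{1-\eps}$. Passing from $\mu$ to $\nu$ and back costs at most $(\max_i\nu_i/\mu_i\cdot\max_i\mu_i/\nu_i)^{1/p}\le\kappa^{(1-\eps)/2}$.
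\end{proof}

\section{Opinion Dynamics on Merged Layers}

\subsection{The Merged Model}
Fix $\alpha\in(0,1)$. Let $C$ be the transition matrix of $\alpha W_1+(1-\alpha)W_2$, and let $\pi$ be its stationary distribution. Agent $i$ gives the first layer the \emph{attention share}
\[
s_i=\frac{\alpha d_i^{(1)}}{\alpha d_i^{(1)}+(1-\alpha)d_i^{(2)}} .
\]
Set $s_-=\min_is_i$, $s_+=\max_is_i$, $\bar s=\sum_i\pi_is_i$, and $\xi(s)=sa+(1-s)b$.

\subsection{Convergence Rate}

\begin{proposition}\label{prop:merged}
If $\rho_2(A)\le a$ and $\rho_2(B)\le b$, then
\begin{equation}\label{eq:merged}
\rho_2(C)\le\max\Big\{\xi(s_-),\ \xi(s_+),\
1-(1-a)\frac{s_-s_+}{\bar s}-(1-b)\frac{(1-s_-)(1-s_+)}{1-\bar s}\Big\}.
\end{equation}
For all $a,b,\alpha\in(0,1)$ and $0<s_-<\bar s<s_+<1$, some network with these parameters attains equality. Moreover, in $\cN$, with $\rho=\max\{a,b\}$,
\begin{equation}\label{eq:merged2}
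\rho_2(C)\le\rho+(1-\rho)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
\end{equation}
\end{proposition}

\noindent\textit{Proof sketch.} We treat each agent as a random mixture of two types, with shares $s_-$ and $s_+$. The Rayleigh quotient then splits into a part within the types and a part between them.

\noindent\textit{Intuitive interpretation.} The first two terms of \eqref{eq:merged} describe disagreement among agents who divide their attention in the same way. The third describes disagreement between the main audiences of the two platforms. With equal degrees, all three reduce to $\alpha a+(1-\alpha)b$.

\section{Opinion Dynamics on Switching Layers}

\subsection{The Switching Model}
Fix $k\ge1$. The update is $\mathbf x(t)=B\mathbf x(t-1)$ when $k+1$ divides $t$, and $\mathbf x(t)=A\mathbf x(t-1)$ otherwise. No update enlarges the range of the opinions, so consensus is reached exactly when $\rho_2(BA^k)<1$. In that case we write $\mathbf e(t)=\mathbf x(t)-\mathbf x(\infty)$.

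\subsection{Consensus}
Let $T_k$ be the Chebyshev polynomial of the first kind, so that $T_k(1/a)=\cosh k\theta$.

\begin{theorem}\label{thm:consensus}
Let $a,b\in(0,1)$ and $\kappa\ge1$. If $k$ is even, every network in $\cN$ reaches consensus under switching. If $k$ is odd, every network in $\cN$ does so if and only if
\[
b\sqrt\kappa<T_k(1/a).
\]
\end{theorem}

\noindent\textit{Proof sketch.} Without consensus, two agents have disjoint sets of influencers forever. This separation survives when $A^k$ is replaced by any odd polynomial in $A$ that has degree at most $k$ and fixes constants. We choose a rescaled $T_k$, which contracts disagreement and so rules out the separation. For the converse, we build a weighted path on which the Chebyshev estimate is exact.

\noindent\textit{Intuitive interpretation.} The existence of consensus depends on who can be reached, however weak the influence. The reachable set grows much faster than opinions mix. This is why every $k>\arcosh(\beta)/\theta$ suffices when $\beta>1$, where $\theta\sim\sqrt{2(1-a)}$ as $a\to1$.

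\subsection{Convergence Rate}
To bound the rate, we choose the norm to suit the mismatch. By Lemma~\ref{lem:change}, a larger $p$ reduces the cost of changing layers. The next estimate shows how much contraction on the first layer remains.

\begin{proposition}\label{prop:lp}
There is an absolute constant $K_0$ with the following property. If $A$ is stochastic, is reversible with respect to a positive probability vector $\mu$, and has $\rho_2(A)\le a$ with $a\in(0,1)$, then for all $k\ge1$ and $2\le p<\infty$,
\[
\|A^k-\Pi\|_p\le K_0\,(a\cosh\eps\theta)^k .
\]
\end{proposition}

Our main result states that optimizing over $p$ loses only a constant factor. Let $F_k$ be the supremum of $\rho_2(BA^k)$ over $\cN$, and recall $\Psi_k$ from \eqref{eq:Psi}.

\begin{theorem}\label{thm:rate}
There is an absolute constant $K_1\ge1$ such that, for all $a,b\in(0,1)$, $\kappa\ge1$ and $k\ge1$,
\[
\tfrac12\Psi_k\ \le\ F_k\ \le\ \bar\rho:=\min\{\sqrt\kappa\,ba^k,\ K_1\Psi_k\}.
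\]
If $k$ is odd, then $F_k\ge\Psi_k$. If $k$ is odd and $ab\sqrt\kappa\le1$, then $F_k=\sqrt\kappa\,ba^k$. Whenever $\bar\rho<1$, every network in $\cN$ satisfies
\begin{equation}\label{eq:error}
\|\mathbf e(t)\|_\infty\le\frac{2}{\sqrt{\min_i\mu_i}}\ \bar\rho^{\lfloor t/(k+1)\rfloor}\,\|\mathbf e(0)\|_\infty .
\end{equation}
\end{theorem}

Together with Theorem~\ref{thm:consensus}, this gives $F_1=\min\{1,ab\sqrt\kappa\}$.

The quantity $\Psi_k$ has a closed form. Let $I(v)$ be the relative entropy of a Bernoulli$(\frac{1+v}2)$ law with respect to a Bernoulli$(\frac{1+\tanh\theta}2)$ law, and put
\[
v_*=\min\Big\{\tanh\theta,\ \frac{\max\{0,\log\beta\}}{k\theta}\Big\}.
\]
The function minimized in \eqref{eq:Psi} is log-convex, and its minimum is at $\tanh\eps\theta=v_*$. Substituting gives
\begin{equation}\label{eq:closed}
\Psi_k=\min\{1,\beta\}\,e^{-kI(v_*)} .
\end{equation}
For $0<v_*<\tanh\theta$, the choice $\eps=v_*/\theta$ shows that $\Psi_k\le\sqrt\kappa\,ba^ke^{-kv_*^2/2}$. For fixed $v_*$ in this range, the gain over the $\ell^2$ bound is thus exponential in $k$.

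\noindent\textit{Proof sketch.} The upper bound combines Lemma~\ref{lem:change} with Proposition~\ref{prop:lp}. For the lower bound, we arrange agents in a hierarchy with geometrically increasing degrees. The first layer performs a walk biased toward the top, and the second moves the walk back down.

\noindent\textit{Intuitive interpretation.} Take the height of an agent to be half the logarithm of its first-layer degree. In the worst-case networks, the walk that traces an agent's influencers climbs $\theta\tanh\theta$ per step on average, and a change of layer sets it back by up to $\log\beta$. Two communities can stay apart for a long time if the setback cancels the climb. This balance determines a critical value of $k$.

\begin{corollary}\label{cor:dwell}
Let $\beta>1$ and $k_*=\log\beta/(\theta\tanh\theta)$. If $k\le k_*$, then $F_k=1$ for odd $k$ and $F_k\ge\frac12$ for even $k$. If $k>k_*$, then
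\[
F_k\le K_1\exp\Big(-\frac{(1-a^2)(k-k_*)^2}{2k}\Big).
\]
\end{corollary}

\section{Numerical Illustration}
We evaluate the thresholds for $a=0.99$, $b=0.9$ and $\kappa=100$, so that $\beta=9$ and $\theta\approx0.1420$. The bound \eqref{eq:old} is below one only for $k\ge448$. Theorem~\ref{thm:consensus} guarantees consensus for every $k\ge20$ and provides a counterexample for $k=19$. Since $k_*\approx109.7$, consensus is certain but can be arbitrarily slow for every odd $k$ from $21$ to $109$.

For fixed $a,b$ and $\kappa\to\infty$, Corollary~\ref{cor:dwell} shows that a fixed contraction factor below $\frac12$ is first guaranteed at $k=(1+o(1))k_*$. The value of $k$ required by \eqref{eq:old} is asymptotically larger by the factor $2\theta\tanh\theta/\log\cosh\theta$. This factor exceeds $2$ and tends to $4$ as $a\to1$.

\section{Conclusion}
For two undirected layers with prescribed bounds on their SLEMs and degree mismatch, we found exactly when switching guarantees consensus, and we determined the worst-case contraction per round up to an absolute constant. We also found the exact worst case for merging in terms of the attention shares.

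The constant $K_1$ has not been optimized, so $\sqrt\kappa\,ba^k$ may be the more useful bound for moderate parameters. We have not determined the exact value of $F_k$ for all parameters when $k\ge2$. Extensions to more layers and to stubborn agents are natural next steps.

\begin{thebibliography}{99}
\bibitem{SN} R.-A. Shiu and P. Naghizadeh, ``Coordination games on multiplex networks: Consensus, convergence, and stability of opinion dynamics,'' arXiv:2603.07633, 2026.
\bibitem{DeGroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, 1974.
\bibitem{GS} J. Ghaderi and R. Srikant, ``Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate,'' \emph{Automatica}, vol. 50, 2014.
\bibitem{HD} A. Hallak and G. Dalal, ``On the products of stochastic and diagonal matrices,'' arXiv:2304.11634, 2023.
\bibitem{SZ} L. Saloff-Coste and J. Z\'u\~niga, ``Merging for time inhomogeneous finite Markov chains, Part I: Singular values and stability,'' \emph{Electron. J. Probab.}, vol. 14, 2009.
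\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454, 2011.
\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``Cover time and mixing time of random walks on dynamic graphs,'' \emph{Random Structures Algorithms}, vol. 52, 2018.
\bibitem{MR} N. Madras and D. Randall, ``Markov chain decomposition for convergence rate analysis,'' \emph{Ann. Appl. Probab.}, vol. 12, 2002.
\bibitem{QJW} Q. Qin, N. Ju, and G. Wang, ``Spectral gap bounds for reversible hybrid Gibbs chains,'' arXiv:2312.12782, 2023.
\bibitem{Qin} Q. Qin, ``Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness,'' arXiv:2611.20513, 2026.
\bibitem{Carne} T. K. Carne, ``A transmutation formula for Markov chains,'' \emph{Bull. Sci. Math.}, vol. 109, 1985.
\bibitem{Kahale} N. Kahale, ``Isoperimetric inequalities and eigenvalues,'' \emph{SIAM J. Discrete Math.}, vol. 10, 1997.
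\bibitem{HL} P. G. Hoel and A. Levine, ``Optimal spacing and weighting in polynomial prediction,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{CGR} P. Cattiaux, A. Guillin, and C. Roberto, ``Poincar\'e inequality and the $L^p$ convergence of semi-groups,'' arXiv:1003.0784, 2010.
\bibitem{Rudolf} D. Rudolf, ``Explicit error bounds for Markov chain Monte Carlo,'' arXiv:1108.3201, 2011.
\bibitem{GMM} S. Gou\"ezel, F. Math\'eus, and F. Maucourant, ``Sharp lower bounds for the asymptotic entropy of symmetric random walks,'' arXiv:1209.3378, 2012.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{BD} F. F. Bonsall and J. Duncan, \emph{Numerical Ranges of Operators on Normed Spaces and of Elements of Normed Algebras}. Cambridge University Press, 1971.
\bibitem{Hajnal} J. Hajnal, ``Weak ergodicity in non-homogeneous Markov chains,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, 1958.
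\bibitem{Starr} N. Starr, ``Operator limit theorems,'' \emph{Trans. Amer. Math. Soc.}, vol. 121, 1966.
\bibitem{BHP} R. Basu, J. Hermon, and Y. Peres, ``Characterization of cutoff for reversible Markov chains,'' arXiv:1409.3250, 2014.
\end{thebibliography}

\section{Appendix}

\subsection{Two Lemmas for Constructing Examples}

\begin{lemma}\label{lem:loops}
Suppose that two layers satisfy \eqref{eq:class} but may have self-loops. Then there is a network in $\cN$ with the same $s_-,\bar s,s_+$ for which $\rho_2(C)$ and $\rho_2(BA^k)$ are at least as large.
\end{lemma}
\begin{proof}
Replace each agent by $n$ clones. In each layer, join clones of different agents $i,j$ with weight $w_{ij}/n$, and distinct clones of $i$ with weight $w_{ii}/(n-1)$. Every clone has the degrees of its original. On vectors that are constant on each set of clones, the new $A,B,C$ act as the old ones did. The remaining eigenvalues of the layers are $-A_{ii}/(n-1)$ and $-B_{ii}/(n-1)$. It suffices to take $1/(n-1)\le\min\{a,b\}$.
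\end{proof}

\begin{lemma}\label{lem:complete}
Let $\tilde A,\tilde B$ be substochastic matrices on a finite set, reversible with respect to positive weights $\tilde\mu,\tilde\nu$ with $1\le\tilde\nu/\tilde\mu\le\kappa$. Suppose that their spectral radii are at most $a$ and $b$. Then, for some network in $\cN$, $\rho_2(BA^k)$ is at least the spectral radius of $\tilde A^k\tilde B$.
\end{lemma}
\begin{proof}
Take two copies of the set, each with the given weights. The vector $u=\one-(\tilde A\oplus\tilde A)\one$ is nonnegative, and it is nonzero because $a<1$. Define
\[
A_{ij}=(\tilde A\oplus\tilde A)_{ij}+\frac{u_i\,\tilde\mu_ju_j}{\sum_l\tilde\mu_lu_l}.
\]
This matrix is stochastic, and the weights $\tilde\mu_iA_{ij}$ are symmetric with degrees $\tilde\mu_i$. The added term is positive semidefinite of rank one on $\ell^2(\tilde\mu)$. By interlacing, every eigenvalue of $A$ other than the largest lies in $[-a,a]$. Define $B$ in the same way.

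The added terms vanish on vectors of the form $(f,-f)$. These vectors form an invariant subspace that contains no nonzero constant. On it, $BA^k$ acts as $\tilde B\tilde A^k$, which has the same spectrum as $\tilde A^k\tilde B$. Finally, apply Lemma~\ref{lem:loops}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:merged}}
\begin{proof}
We have $\bar s\mu_i=s_i\pi_i$, $(1-\bar s)\nu_i=(1-s_i)\pi_i$, and
$\pi_iC_{ij}=\bar s\mu_iA_{ij}+(1-\bar s)\nu_iB_{ij}$. Let $\pi(f)=0$. Applying \eqref{eq:quad} to both layers gives
\begin{equation}\label{eq:form}
-\sum_i\pi_i\xi(s_i)f_i^2\le\langle f,Cf\rangle_\pi\le\sum_i\pi_i\xi(s_i)f_i^2+\Lambda\Big(\sum_i\pi_is_if_i\Big)^2,
\qquad \Lambda=\frac{1-a}{\bar s}+\frac{1-b}{1-\bar s}.
\end{equation}
The left inequality handles the negative eigenvalues. If $s_-=s_+$, the squared sum vanishes and \eqref{eq:merged} follows.

Otherwise, draw an agent $i$ from $\pi$, put $X=f_i$, and draw $Y\in\{s_-,s_+\}$ with conditional mean $s_i$. The variance of $Y$ is $\sigma^2=(s_+-\bar s)(\bar s-s_-)$, and its third central moment is $\sigma^2(s_-+s_+-2\bar s)$. Since $Y$ takes two values and $\mathbb EX=0$, we can write $X=c(Y-\bar s)+X'$ with $\mathbb E[X'\mid Y]=0$. The right side of \eqref{eq:form} equals
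\[
\mathbb E[\xi(Y)X^2]+\Lambda(\mathbb E[YX])^2
=\mathbb E[\xi(Y)X'^2]+c^2\sigma^2\big(\xi(s_-+s_+-\bar s)+\Lambda\sigma^2\big).
\]
Now $\sigma^2/\bar s=s_-+s_+-\bar s-s_-s_+/\bar s$, and the same identity holds for the complementary shares. Hence the last bracket is the third term of \eqref{eq:merged}. As $\mathbb EX^2=\mathbb EX'^2+c^2\sigma^2$, the bound follows.

For equality, take two agents with share $s_-$ and two with share $s_+$, and a positive $\pi$ under which the mean share is $\bar s$. Use the degrees $s_i\pi_i/\alpha$ and $(1-s_i)\pi_i/(1-\alpha)$, with $Af=af+(1-a)\mu(f)\one$ and $Bf=bf+(1-b)\nu(f)\one$. The right inequality in \eqref{eq:form} is then an equality. Mean-zero vectors supported on one pair give the Rayleigh quotients $\xi(s_\pm)$, and $f_i=s_i-\bar s$ gives the third term. Lemma~\ref{lem:loops} removes the loops.

To prove \eqref{eq:merged2}, apply \eqref{eq:merged} with $a=b=\rho$. Put $u=\sqrt{s_+(1-s_-)}$ and $w=\sqrt{s_-(1-s_+)}$, so that $u+w\le1$ and $1\le u/w\le\sqrt\kappa$. By the Cauchy--Schwarz inequality,
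\[
\frac{s_-s_+}{\bar s}+\frac{(1-s_-)(1-s_+)}{1-\bar s}
\ge\Big(\sqrt{s_-s_+}+\sqrt{(1-s_-)(1-s_+)}\Big)^2=1-(u-w)^2 .
\]
It remains to note that $u-w\le\frac{u-w}{u+w}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consensus}}
\begin{proof}
For even $k$, the diagonal of $A^k$ is positive. Thus $BA^k\ge cB$ entrywise for some $c>0$, and $BA^k$ is primitive. From now on, let $k$ be odd and put $\Theta=T_k(1/a)$.

\emph{Sufficiency.} Suppose that $\beta<\Theta$ and that consensus fails. If the supports of two rows of $(BA^k)^n$ meet, they also meet for all larger $n$. If this happened for every pair of rows, some power would be scrambling and would strictly contract the range of opinions \cite{Hajnal}. Hence there are agents $i,i'$ whose rows in $(BA^k)^n$ have disjoint supports $S_n,S_n'$ for all $n\ge0$.

Let $f=1$ on $S_{n+1}$ and $f=0$ on $S'_{n+1}$. A walk of odd length $j\le k$ in the first layer extends to one of length $k$ with the same endpoints, by going back and forth along an edge. Therefore $BA^jf=1$ on $S_n$ and $BA^jf=0$ on $S_n'$. The polynomial $q(x)=T_k(x/a)/\Theta$ is odd and its coefficients sum to one, so $Bq(A)f$ has the same property. By induction, $(Bq(A))^n\one_{S_n}$ equals $1$ at $i$ and $0$ at $i'$.

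On the other hand, $|q|\le1/\Theta$ on $[-a,a]$. Lemma~\ref{lem:change} gives
$[(Bq(A))^n\one_{S_n}]_2\le(\beta/\Theta)^n\to0$, a contradiction.

\emph{Necessity.} Suppose that $\beta\ge\Theta$. Let $x_j=a\cos(j\pi/k)$ for $0\le j\le k$, and let $L_j$ be the Lagrange basis polynomials for these nodes. The sign of $L_j(1)$ is $(-1)^j=T_k(x_j/a)$. Let $\sigma$ be the symmetric measure with mass $(|L_j(1)|+|L_{k-j}(1)|)/(2\Theta)>0$ at $x_j$. For every odd polynomial $q$ of degree at most $k$, the function $q(x)T_k(x/a)$ is even, and so
\begin{equation}\label{eq:design}
q(1)=\sum_j|L_j(1)|\,T_k(x_j/a)\,q(x_j)=\Theta\int q(x)T_k(x/a)\,d\sigma(x).
\end{equation}
Taking $q=T_k(\cdot/a)$ shows that $\sigma$ is a probability measure and that $T_k(\cdot/a)$ has norm one in $L^2(\sigma)$.

Let $p_0=1,p_1,\dots,p_k$ be the orthonormal polynomials of $\sigma$, with positive leading coefficients. Each $p_n$ has the parity of $n$ and has its zeros in $[-a,a]$, so $p_n(1)>0$. By \eqref{eq:design} and Parseval's identity,
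\begin{equation}\label{eq:parseval}
\sum_{n\text{ odd}}p_n(1)^2=\Theta^2 .
\end{equation}
Let $J$ be the matrix of multiplication by $x$ on $L^2(\sigma)$ in this basis. It is symmetric and tridiagonal, with zero diagonal, positive entries next to the diagonal, and eigenvalues $x_j$. On $\{0,\dots,k\}$, define
\[
\tilde A_{nm}=J_{nm}\,p_m(1)/p_n(1),\qquad\tilde\mu_n=p_n(1)^2 .
\]
Then $\tilde A$ is reversible with spectral radius $a$. The three-term recurrence at $x=1$ shows that rows $0,\dots,k-1$ sum to one. The polynomial $xp_k-J_{k,k-1}p_{k-1}$ vanishes at all the nodes, so it is a positive multiple of $\prod_j(x-x_j)$. It is positive at $x=1$, so row $k$ sums to less than one.

Put $\tilde\nu_0=\Theta^2/b^2\in[1,\kappa]$ and $\tilde\nu_n=\tilde\mu_n$ for $n\ge1$. For odd $n$, let $\tilde B_{n0}=1$ and $\tilde B_{0n}=b^2\tilde\mu_n/\Theta^2$. Let all other entries be zero. This matrix is reversible with respect to $\tilde\nu$. By \eqref{eq:parseval}, its row $0$ sums to $b^2$ and its spectral radius is $b$.

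Starting from $0$, the first $k$ steps of $\tilde A$ use only rows $0,\dots,k-1$ and end at an odd state. Hence $(\tilde A^k\tilde B)_{00}=1$. Lemma~\ref{lem:complete} now gives a network with $\rho_2(BA^k)=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lp}}
\begin{proof}
The case $p=2$ is immediate. Let $0<\eps<1$, $r=a\cosh\eps\theta$ and $\gamma=1-a$. Below, $K$ and $c$ denote positive absolute constants that may change from line to line. We first decompose the hyperbolic cosine, and then treat small and large $\eps$ separately.

\medskip\noindent\emph{A decomposition.} For $0<x<1$ and $t\in\mathbb R$, let $t'=\operatorname{dist}(t,2\theta\mathbb Z)$ and define
\[
\tau_x=\frac{x\sinh x\theta}{\sinh\theta},\quad h_x(t)=\cosh xt-\tau_x\cosh t,\quad
D_x(t)=h_x(t')-h_x(t),\quad R_x(t)=\cosh xt-h_x(t').
\]
Then
\begin{equation}\label{eq:ids}
D_x(t)+R_x(t)=\tau_x\cosh t,\qquad \tau_x+a\,h_x(\theta)=a\cosh x\theta .
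\end{equation}
With $\omega_n=n\pi/\theta$, integration over $[-\theta,\theta]$ gives the absolutely convergent Fourier series
\begin{equation}\label{eq:fourier}
h_x(t')=\sum_{n\in\mathbb Z}(-1)^n\hat h_n(x)\cos\omega_nt,\qquad
\hat h_n(x)=\frac{\sinh x\theta}{x\theta}\cdot\frac{x^2}{x^2+\omega_n^2}\cdot\frac{1-x^2}{1+\omega_n^2}.
\end{equation}
In particular, $\sum_n\hat h_n(x)=h_x(\theta)$. We will use the following property.

\smallskip
(P) \emph{The quantities $\tau_x$, $\hat h_n(x)$, $R_x(t)$ and $D_x(t)$ are nonnegative. If $x\le\eps\le\frac12$, each is at most $\frac43$ times its value at $x=\eps$.}
\smallskip

For $\tau_x$ and $\hat h_n(x)$, this is visible from the formulas. For $R_x(t)=(\cosh xt-\cosh xt')+\tau_x\cosh t'$, both summands are nonnegative and nondecreasing in $x$, because $t'\le|t|$. Finally, $t'$ is obtained from $|t|$ by finitely many reflections $\theta+u\mapsto|\theta-u|$ with $u>0$. Thus $D_x(t)$ is a sum of terms
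\[
h_x(\theta-u)-h_x(\theta+u)=2\sinh(x\theta)\sum_{j\ge1}(x-x^{2j+1})\frac{u^{2j+1}}{(2j+1)!}.
\]
Each term is nonnegative, and it is increasing in $x$ for $x\le\frac12$. This proves (P).

\medskip\noindent\emph{Case 1: $\eps(1+\theta)\le1/16$.}
Let $\mathcal A=A\otimes A$ act on complex functions of ordered pairs of agents, with norms taken under $\mu\otimes\mu$. It preserves the antisymmetric functions, those with $g(i,j)=-g(j,i)$. These have mean zero, so $\|\mathcal Ag\|_2\le a\|g\|_2$. Moreover, $g|g|^z$, taken to be zero where $g=0$, is antisymmetric whenever $g$ is.

Fix an antisymmetric $g$ with $\|g\|_2=1$. The weights $w_{uv}=(\mu\otimes\mu)_u\mathcal A_{uv}$ are symmetric. Summing over $u,v$ with $g_ug_v\ne0$, define the entire function
\[
M(z)=\sum w_{uv}\,\overline{g_u}\,g_v\,|g_u/g_v|^z=\sum m\,e^{\mathrm i\psi+zt},
\]
where $m=w_{uv}|g_ug_v|$, $\psi=\arg(\overline{g_u}g_v)$ and $t=\log|g_u/g_v|$. Exchanging $u$ and $v$ reverses the signs of $\psi$ and $t$. Hence, for real $x$ and $y$,
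\begin{equation}\label{eq:Mfacts}
\re M(x)=\sum m\cos\psi\cosh xt,\qquad\sum m\cosh t\le1,\qquad M(\mathrm iy)\in[-a,a].
\end{equation}
The last statement holds because $M(\mathrm iy)$ is the quadratic form of $\mathcal A$ at $g|g|^{-\mathrm iy}$. We also have $|M(z)|\le\sum m\cosh t\le1$ for $|\re z|\le1$. The three-lines theorem gives $|M(z)|\le a^{1-|\re z|}\le ae^{\theta|\re z|}$ on this strip. Cauchy's estimate on circles of radius $1/(2+2\theta)$ then yields
\begin{equation}\label{eq:second}
|M''(z)|\le8e\,a(1+\theta)^2\le22\,a(1+\theta)^2\qquad(0\le\re z\le\eps).
\end{equation}

Let $\delta(x,y)=a\cosh x\theta-\re M(x+\mathrm iy)$. By \eqref{eq:ids} and \eqref{eq:fourier}, for $0<x\le\eps$,
\begin{align*}
\delta(x,0)={}&\sum_n\hat h_n(x)\Big(a-(-1)^n\,\frac{M(\mathrm i\omega_n)+M(-\mathrm i\omega_n)}2\Big)\\
&+\tau_x\Big(1-\sum m\cosh t\Big)+\sum m\big(D_x(t)+(1-\cos\psi)R_x(t)\big).
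\end{align*}
By \eqref{eq:Mfacts}, this is a combination of the quantities in (P) with nonnegative coefficients that do not depend on $x$. Therefore $0\le\delta(x,0)\le\frac43\delta(\eps,0)$. Replacing $g$ by $g|g|^{-\mathrm iy}$ shows that $\delta(x,y)\ge0$ for all real $y$.

A nonnegative function $\phi$ on $\mathbb R$ satisfies $\phi'^2\le2\phi\sup|\phi''|$. Write $M(\eps)=X+\mathrm iY$, so that $\delta(\eps,0)=r-X$. Since $M(0)$ is real, the Cauchy--Riemann equations give $Y=\int_0^\eps\partial_y\delta(x,0)\,dx$. With \eqref{eq:second}, we obtain
\[
Y^2\le\eps^2\cdot44\,a(1+\theta)^2\cdot\tfrac43(r-X)\le\tfrac14\,r(r-X).
\]
The argument applies equally to $-M$, with $\psi+\pi$ in place of $\psi$. Thus $|X|\le r$ and $4Y^2\le r(r-|X|)$, so
\begin{equation}\label{eq:ellipse}
X^2+4Y^2\le r^2 .
\end{equation}

If $H$ is antisymmetric with $\|H\|_p=1$ and $g=H|H|^{p/2-1}$, then $M(\eps)=\sum w_{uv}\overline{H_u}|H_u|^{p-2}H_v$. Consequently, for every complex $\zeta$, the derivative of $s\mapsto\log\|e^{s\zeta\mathcal A}H\|_p$ has the form $\re\big(\zeta(X+\mathrm iY)\big)$ with $(X,Y)$ satisfying \eqref{eq:ellipse}. On antisymmetric functions, this gives
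\[
\|e^{\zeta\mathcal A}\|_p\le\exp\big(|\zeta|\,r\,(1-\tfrac38\sin^2\varphi)\big),\qquad\varphi=\arg\zeta .
\]
Cauchy's formula for the $k$th Taylor coefficient on the circle $|\zeta|=k/r$ now yields, on the same subspace,
\[
\|\mathcal A^k\|_p\le k!\,\Big(\frac{er}k\Big)^k\frac1{2\pi}\int_0^{2\pi}e^{-\frac38k\sin^2\varphi}\,d\varphi\le Kr^k ,
\]
because $k!\le e\sqrt k\,(k/e)^k$ and the integral is $O(k^{-1/2})$. Finally, take $H(i,j)=f_i-f_j$. Averaging $\mathcal A^kH$ over $j$ gives $(A^k-\Pi)f$. Hence $\|(A^k-\Pi)f\|_p\le\|\mathcal A^kH\|_p\le2Kr^k\|f\|_p$.

\medskip\noindent\emph{Case 2: $\eps(1+\theta)>1/16$.}
Put $\eta=\sqrt{a/r}$ and $n_0=\lfloor1/\gamma\rfloor$. Here
\[
1-\eta^2=\tanh(\eps\theta)\tanh(\eps\theta/2)\ge c\min\{1,\theta^2\}\ge c\gamma .
\]
Since $\frac12\le\gamma n_0\le1$, it follows that
\begin{equation}\label{eq:geom}
\sum_{j\ge0}\eta^{jn_0}\le K,\qquad\gamma\sum_{j\ge0}\eta^j\le K,\qquad a^{n_0-1}\ge1/e .
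\end{equation}
Let $\|f\|_p=1$ and $f_j=(A^j-\Pi)f$, so that $\|f_j\|_2\le a^j$. For $j\ge1$, define the levels and decreasing sets
\[
\ell_j=(a/\eta)^{j-1}=(\eta r)^{j-1},\qquad S_j=\bigcup_{n\ge j}\{|f_n|>\ell_n\}.
\]

\emph{Step 1: the sets $S_j$ are small.} Starr's maximal inequality \cite{Starr}, \cite[Thm.~2.3]{BHP} states that $\|\sup_{n\ge0}|A^{2n}g|\|_2\le2\|g\|_2$ for every reversible stochastic $A$ and every $g$. Applied to $f_j$ and $f_{j+1}$, it gives $\|\sup_{n\ge j}|f_n|\|_2^2\le8a^{2j}$. For $j\le n<j+n_0$ we have $\ell_n\ge\ell_j/e$. By Markov's inequality, these indices contribute at most $8e^2a^2\eta^{2(j-1)}$ to $\mu(S_j)$. Summing over consecutive blocks of $n_0$ indices gives
\begin{equation}\label{eq:small}
\mu(S_j)\le Ka^2\eta^{2(j-1)} .
\end{equation}

\emph{Step 2: evolution inside these sets.} Let $P_jv=\one_{S_j}Av$. We claim that, for $1\le l\le k$ and $v\ge0$ supported on $S_l$,
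\begin{equation}\label{eq:killed}
\|P_k\cdots P_{l+1}v\|_p\le Kr^{k-l}\|v\|_p .
\end{equation}
By (P) and \eqref{eq:fourier}, we have $h_\eps(t)\le h_\eps(t')\le h_\eps(\theta)$ and $0\le h_\eps(\theta)\le r/a$. For $g\ge0$, taking $t=\log(g_i/g_j)$ gives
\[
\tfrac12\big(g_i^{1+\eps}g_j^{1-\eps}+g_i^{1-\eps}g_j^{1+\eps}\big)\le\tfrac12\tau_\eps(g_i^2+g_j^2)+h_\eps(\theta)g_ig_j ,
\]
which also holds when $g_ig_j=0$. Summing against $\mu_iA_{ij}$ and using \eqref{eq:quad} and \eqref{eq:ids}, we get
\begin{equation}\label{eq:positive}
\langle g^{1+\eps},Ag^{1-\eps}\rangle\le r\|g\|_2^2+\frac{r\gamma}a\,\mu(g)^2 .
\end{equation}
Let $v_l=v$ and $v_j=P_jv_{j-1}$. We may assume that $k>l$ and $v_k\neq0$. Put $u_j=v_j/\|v_j\|_p$ and $g=(\sum_{j=l}^ku_j^p)^{1/2}$, so that $\|g\|_2^2=k-l+1$. Split the sum defining $g^2$ into blocks of at most $n_0$ indices. The block starting at $l+jn_0$ is supported on $S_{l+jn_0}$. By the Cauchy--Schwarz inequality, \eqref{eq:geom} and \eqref{eq:small},
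\[
\mu(g)\le\sum_{j\ge0}\sqrt{n_0\,\mu(S_{l+jn_0})}\le Ka/\sqrt\gamma .
\]
H\"older's inequality in the index $j$, followed by \eqref{eq:positive}, now gives
\[
\sum_{j=l}^{k-1}\frac{\|v_{j+1}\|_p}{\|v_j\|_p}=\sum_{j=l}^{k-1}\langle u_{j+1}^{p-1},Au_j\rangle
\le\langle g^{1+\eps},Ag^{1-\eps}\rangle\le r(k-l+K).
\]
By the inequality of arithmetic and geometric means, the product of these $k-l$ ratios is at most $e^Kr^{k-l}$. This proves \eqref{eq:killed}.

\emph{Step 3: truncation.} Let $G_j=(|f_j|-\ell_j)_+$ and $Q_j=(G_{j+1}-P_{j+1}G_j)_+$. They are supported on $S_j$ and $S_{j+1}$, respectively. Since $|f_{j+1}|\le AG_j+\ell_j$, we have $Q_j\le\ell_j-\ell_{j+1}\le\gamma\ell_j$. Wherever $Q_j>0$, we have $|f_{j+1}|>\ell_{j+1}\ge a\ell_j$. Hence
\[
Q_j\le\min\{1,\gamma/a\}\,|f_{j+1}|\le2\gamma|f_{j+1}| .
\]
We use $\|\cdot\|_p\le\|\cdot\|_\infty^\eps\|\cdot\|_2^{1-\eps}$, together with $a^{j-1}\le\ell_j$ and the bound $a^{1-\eps}\le2r$ from \eqref{eq:RT}. These give
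\begin{gather*}
\|Q_j\|_p\le(\gamma\ell_j)^\eps(2\gamma a^{j+1})^{1-\eps}\le2\gamma\ell_j\,a^{2(1-\eps)}\le8\gamma\eta^{j-1}r^{j+1},\\
\big\||f_k|-G_k\big\|_p\le\ell_k^\eps\,a^{k(1-\eps)}\le\ell_k\,a^{1-\eps}\le2r^k .
\end{gather*}
Also, $\|G_1\|_p\le2r$ by \eqref{eq:RT}. Iterating $G_{j+1}\le P_{j+1}G_j+Q_j$ and applying \eqref{eq:killed} and \eqref{eq:geom}, we conclude that
\[
\|f_k\|_p\le2r^k+Kr^{k-1}\|G_1\|_p+K\sum_{j=1}^{k-1}r^{k-j-1}\|Q_j\|_p\le Kr^k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
\emph{Upper bounds.} Lemma~\ref{lem:change} gives $[BA^kf]_2\le\beta a^k[f]_2$. Combined with Proposition~\ref{prop:lp}, it also gives
\[
[BA^kf]_p\le2K_0\,\beta^{1-\eps}(a\cosh\eps\theta)^k\,[f]_p\qquad(0\le\eps<1).
\]
The spectral radius modulo constants is at most each of these operator norms. The value $\eps=1$ in \eqref{eq:Psi} corresponds to the trivial bound $F_k\le1$. Hence $F_k\le\bar\rho$ with $K_1=\max\{1,2K_0\}$.

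If $\bar\rho<1$, then each round contracts $[\cdot]_p$ by the factor $\bar\rho$ for some finite $p\ge2$, and further steps of $A$ do not increase $[\cdot]_p$. The consensus value lies in the range of $\mathbf x(t)$, and this range has length at most $2(\min_i\mu_i)^{-1/p}[\mathbf x(t)]_p$. Since $[\mathbf x(0)]_p\le\|\mathbf e(0)\|_\infty$, we obtain \eqref{eq:error}.

\emph{Lower bounds.} Choose a rational $v\in[0,v_*]$, and put $L=kv\theta$ and $\lambda=\min\{1,\beta\}$. Then $\lambda e^L\le\beta$ and $e^{2L}\le\kappa$. Consider states $(z,\iota)$ with height $z\in\theta\mathbb Z+L\mathbb Z$ and label $\iota\in\{0,1\}$. Give them the weights
\[
\tilde\mu(z,\iota)=e^{2z},\qquad\tilde\nu(z,0)=\kappa e^{2z},\qquad\tilde\nu(z,1)=e^{2z}.
\]

Under $\tilde A$, the height changes by $\pm\theta$ with probabilities $\frac a2e^{\pm\theta}=\frac12(1\pm\tanh\theta)$. At the same time, the label is flipped if $k$ is odd, and is resampled uniformly and independently if $k$ is even. This kernel is reversible with respect to $\tilde\mu$. Its symmetrization, with entries $(\tilde A_{uu'}\tilde A_{u'u})^{1/2}$, has row sums $a$. Every finite restriction therefore has spectral radius at most $a$.

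Under $\tilde B$, the state $(z,1)$ moves to $(z-L,0)$ with probability $\lambda$, and the reverse move has probability $\lambda e^{2L}/\kappa\le1$. All other entries are zero. This kernel is reversible with respect to $\tilde\nu$. It consists of two-state blocks of spectral radius $\lambda e^L/\sqrt\kappa\le b$. Thus Lemma~\ref{lem:complete} applies to the restrictions of $\tilde A$ and $\tilde B$ to any finite set of states.

Let $\chi=1$ for odd $k$ and $\chi=\frac12$ for even $k$. Start at $o=(0,0)$ and run $n$ rounds of $\tilde A^k\tilde B$. Keep only the paths whose label is $1$ before each step of $\tilde B$. Such a path returns to $o$ exactly when $kn(1+v)/2$ of its $kn$ steps under $\tilde A$ go upward. Restrict both kernels to a finite set containing all these paths. Then
\[
\big((\tilde A^k\tilde B)^n\big)_{oo}\ge(\chi\lambda)^n\,
\mathbb P\Big(\mathrm{Bin}\big(kn,\tfrac{1+\tanh\theta}2\big)=kn\,\tfrac{1+v}2\Big).
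\]
The spectral radius of a nonnegative matrix is at least the $n$th root of any diagonal entry of its $n$th power. By Lemma~\ref{lem:complete}, $F_k$ is therefore at least the $n$th root of the right side. Let $n\to\infty$ through values for which $kn(1+v)/2$ is an integer. Stirling's formula gives $F_k\ge\chi\lambda e^{-kI(v)}$. Letting $v\to v_*$ and using \eqref{eq:closed}, we obtain $F_k\ge\chi\Psi_k$.

\emph{The exact case.} Let $k$ be odd and $a\beta\le1$. Choose $y\in[1,1/a]$ and $z\in[1,1/b]$ with $yz=\sqrt\kappa$, and set
\[
\tilde A=\begin{pmatrix}0&ay\\a/y&0\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}0&b/z\\bz&0\end{pmatrix},\qquad
\tilde\mu=(1,y^2),\qquad\tilde\nu=(\kappa,y^2).
\]
These satisfy the hypotheses of Lemma~\ref{lem:complete}. The first diagonal entry of $\tilde A^k\tilde B$ is $\sqrt\kappa\,ba^k$, which matches the upper bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dwell}}
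\begin{proof}
If $k\le k_*$, then $v_*=\tanh\theta$ and $\Psi_k=1$. If $k>k_*$, then $v_*=(k_*/k)\tanh\theta$, and Pinsker's inequality gives
\[
I(v_*)\ge\tfrac12(\tanh\theta-v_*)^2=\tfrac12(1-a^2)(1-k_*/k)^2 .
\]
Both claims now follow from \eqref{eq:closed} and Theorem~\ref{thm:rate}.
\end{proof}

\end{document}
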